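# ON STOCHASTIC LINEAR PROGRAMMING WITH INDEPENDENT NON-NORMAL FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear program is considered whose objective coefficients are affine combinations of independent atomless random factors. The $\alpha$-fractile of the payoff, or the probability of reaching a given payoff, is to be maximized up to a fixed allowance in the probability level. The factors either have a fixed common law in the strict normal domain of attraction of a stable law of rational index $q$, or are increments, of arbitrary lengths, of a fixed Lévy process.

For $q\ge1$ in the first model, and under scaling and computability conditions in the second, polynomially many ordinary linear programs are shown to reach the threshold beyond which the problem is NP-hard. Three consequences follow if P ≠ NP.

- A law of finite variance permits an arbitrarily small allowance below the median exactly when it is symmetric and unimodal.
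- A Lévy process with a polynomial-time computable exponent does so exactly when its Lévy measure has a density $M(|z|)/z^2$ with $M$ nonincreasing.
- For $1<q\le2$, the threshold ratio of shortfall probabilities, taken over all laws of index $q$, is $q/(q-1)$.

## 1. INTRODUCTION

Suppose that $x$ must be selected before the random vector $\tilde p$ is observed, the aim being to

(1)  Maximize $\tilde p^tx$ subject to $Ax\le b$.

Write $R_\kappa(x)=\Pr(\tilde p^tx<\kappa)$ for the probability of a shortfall, and $F_\alpha(x)=\max\{\kappa:R_\kappa(x)\le\alpha\}$ for the $\alpha$-fractile. Geoffrion [12] compares the expected value version of (1) with

(2)  Maximize $F_\alpha(x)$ subject to $Ax\le b$,

(3)  Minimize $R_\kappa(x)$ subject to $Ax\le b$.

When $\tilde p$ is normal and the probabilities concerned are below one half, he solves both by one parametric quadratic program.

Our purpose is to find which distributions can take the place of the normal, and how much must be lost with the others. For fixed $0<\beta<\alpha<1$ we study the problem

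(4)  Find a feasible $x$ with $F_\alpha(x)\ge F_\beta(x')$ for all feasible $x'$.

This covers (3) as well: a solution of (4) has $R_\kappa(x)\le\alpha$ whenever the optimal value of (3) is at most $\beta$. Call a model *tractable* if (4) is solvable in polynomial time for every fixed $\beta<\alpha<\frac12$. Call it *hard* if (4) is NP-hard for some such pair.

We assume that $\tilde p=\mu+BY$, where $Y_1,\dots,Y_m$ are independent. The rational arrays $A,b,\mu,B$ are the input. The feasible set is nonempty and bounded, and $B^tx\ne0$ on it. There are two cases.

**Case I.** The $Y_i$ have a fixed atomless law $\nu$, and for some rational $q\in(0,2]$,

(5)  $N^{-1/q}(Y_1+\dots+Y_N)$ converges in law to a nondegenerate $Z$.

Then $Z$ is strictly stable. If $q=1$ we shift $\nu$ so that $Z$ is symmetric. After centering, (5) holds with $q=2$ for every law of finite variance. It also holds for laws whose two tails are $(c_\pm+o(1))t^{-q}$, where $q<2$ and $c_++c_->0$, provided that $q\ne1$ or the law is symmetric.

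**Case II.** $Y_i=L_i(\tau_i)$, where the $L_i$ are independent copies of a fixed Lévy process $L$ with $L(1)$ atomless. The rational lengths $\tau_i>0$ are part of the input. Write $Ee^{i\theta L(\tau)}=e^{-\tau\psi(\theta)}$ and $\Psi=\operatorname{Re}\psi$, and let $\Pi$ be the Lévy measure.

Call the model *regular* in Case I if $q\ge1$. In Case II call it regular if $\psi$ can be evaluated at a rational point to any number of digits in polynomial time, and the weak scaling condition of [4] holds: for some $c_0>0$ and $0<a<1$,

(6)  $\Psi(\lambda\theta)\ge c_0\lambda^a\Psi(\theta)$ for all $\lambda\ge1$ and all $\theta$.

One definition governs the results. Let $S=\sum y_iY_i$ be any finite combination of factors with $y\ne0$. A *spread* of $S$ is a variable of the form

$$T=S+sZ-s'Z'\quad\text{(Case I)},\qquad T=\sum_i\sum_{j=1}^k c_{ij}L_{ij}(\tau_i/k)\quad\text{(Case II)}.$$

Here $Z'$ and the $L_{ij}$ are copies of $Z$ and $L$, all terms are independent, $s,s'\ge0$, and $c_{i1},\dots,c_{ik}$ have average $y_i$. Thus $S$ is a diversified version of $T$. Put

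(7)  $G(\alpha)=\inf\{\Pr(T<\kappa):\ T\text{ is a spread of }S,\ \Pr(S<\kappa)\ge\alpha\}$,

the infimum being over $S$, $T$ and $\kappa$. This function is nondecreasing, and $G(\alpha)\le\alpha$.

For regular models we prove that (4) is polynomial if $\beta<G(\alpha-)$ (section 2) and NP-hard if $\beta>G(\alpha+)$ (section 3). Section 4 draws the three consequences in the abstract. The constants in the algorithm depend on the law and on $\alpha,\beta$. They come from compactness arguments, and no claim of practical speed is made.

We first review what is known about the two criteria.

### The Fractile Criterion

Kataoka [14] treated (2) as a concave program for normal $\tilde p$. Concavity below the median persists for symmetric stable factors of index at least one, as in Fama's model [11], and for symmetric log-concave laws [15]. For other laws there are safe convex approximations [19]. The problem is NP-hard when the distribution is an arbitrary list of scenarios [3]. Whether diversification improves a fractile has been studied as a question of probability by Proschan [20], Ibragimov [13], and Chen, Lin and Wang [7].

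The tractable class found here is wider than the concave one. For instance, $\nu=0.9N(0,1)+0.1N(0,v)$ is tractable by Theorem 4. Yet as $v\to\infty$ the $0.075$-fractile of $Y_1$ stays bounded, while that of $(Y_1+Y_2)/2$ tends to $-\infty$.

### The Aspiration Criterion

Problem (3) goes back to Roy [23] and to Charnes and Cooper [6]. With independent non-normal coefficients, approximation schemes are known for special feasible sets: the simplex [8], knapsacks [9], and combinatorial families whose exact-weight problem is solvable in pseudopolynomial time [16, 17]. They do not cover general polyhedra.

We borrow from [8, 9] the separation of large and small terms, and from [16, 17] the summary of a law by finitely many additive quantities. The reduction uses the long code of [2] and is related to Brieden's hardness theorem for norm maximization [5]. The plan of matching a relaxation by a reduction built from its own gap is Raghavendra's [21]. No unique games hypothesis is needed here.

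## 2. THE ALGORITHM

Let the model be regular, and fix $\varepsilon>0$. We shall compute in polynomial time a list of feasible points with the following property. For every feasible $x^*$ there are a point $x$ on the list and a spread $T$ of $\tilde p^tx-\mu^tx$ such that

(8)  $\Pr(\mu^tx+T<\kappa)\le R_\kappa(x^*)+\varepsilon$ for all $\kappa$.

Throughout, $u=B^tx/r$ and $u^*=B^tx^*/r$, where the scale $r$ is a power of two. On the feasible set, $|\log\|B^tx\|_\infty|$ is bounded by a polynomial in the input length.

### The List in Case I

Write $S(u)=\sum u_iY_i$ and $W_\pm(u)=\sum(\pm u_i)_+^q$. For a pair $W=(W_+,W_-)$ put $Z_W=W_+^{1/q}Z-W_-^{1/q}Z'$. By strict stability, the independent sum of $Z_W$ and $Z_{W'}$ has the law of $Z_{W+W'}$.

**Lemma 1:** In Case I, with any $q$:

(i). The Lévy distance between $S(u)$ and $Z_{W(u)}$ tends to zero uniformly as $\|u\|_\infty\to0$ with $\sum|u_i|^q$ bounded.

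(ii). The distribution functions of the $S(u)$ with $\frac18\le\sum|u_i|^q\le2$ are uniformly equicontinuous.

*Proof:* Let $\varphi$ and $e^{-\psi_Z}$ be the characteristic functions of $\nu$ and $Z$. By (5), $-N\log\varphi(\theta N^{-1/q})\to\psi_Z(\theta)$ locally uniformly. Hence $-\log\varphi(\theta)=\psi_Z(\theta)+o(|\theta|^q)$ as $\theta\to0$. Summing over the arguments $\theta u_i$ gives (i), since the $Z_W$ with $W$ bounded form a relatively compact family.

For (ii), note that the $Z_W$ concerned have uniformly bounded densities. By (i), if $\|u\|_\infty\le\eta$ and $\eta$ is small, the distribution function of $S(u)$ is uniformly close to one of theirs. If some $|u_i|>\eta$, condition on the other factors and use the uniform continuity of the distribution function of $\nu$. ∎

Fix a small rational $\eta>0$, and then a much smaller $\delta$. Let $g$ be a rational convex piecewise linear function, with polynomially many pieces, within $\delta/m$ of $t_+^q$ on $[-1,1]$. It exists because $q\ge1$. Consider the linear programs

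(9)  Maximize $\mu^tx$ subject to $Ax\le b$,

$$|u_i-h_i|\le\delta\ \ (i\in I),\qquad |u_i|\le\eta\ \ (i\notin I),\qquad \sum_{i\notin I}g(\pm u_i)\le w_\pm .$$

Here $I$ ranges over the sets of at most $\eta^{-q}$ indices, the $h_i$ and $w_\pm$ over the multiples of $\delta$ in $[-2,2]$, and $r$ over a polynomial number of scales. The list contains one optimal solution of each feasible program.

To verify (8), choose $r$ so that $\frac14\le\sum|u_i^*|^q\le1$, and put $I=\{i:|u_i^*|>\eta\}$. Let $h_i$ be $u_i^*$ rounded. Let $W^*$ be the value of $W$ on the coordinates of $u^*$ outside $I$, and take $w_\pm$ between $W_\pm^*+\delta$ and $W_\pm^*+2\delta$. Then $x^*$ is feasible in (9).

The listed optimum $x$ therefore has $\mu^tx\ge\mu^tx^*$. It also has $|u_i-u_i^*|\le2\delta$ on $I$, and its remaining coordinates satisfy $W_\pm\le W_\pm^*+3\delta$. Put $d_\pm=(W^*_\pm-W_\pm)_+$.

By Lemma 1(i), both $S(u)+Z_d$ and $S(u^*)$ are as close as we please in Lévy distance to $\sum_{i\in I}u_i^*Y_i+Z_{W^*}$, once $\eta$ and then $\delta$ are small. By Lemma 1(ii), their distribution functions then differ by at most $\varepsilon$. Thus (8) holds with $T=r(S(u)+Z_d)$.

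### The List in Case II

Let $\mathcal E$ consist of the finite sums $\chi(\theta)=\sum t_j\psi(c_j\theta)$ with $t_j\ge0$ and $\frac1{10}\le\operatorname{Re}\chi(1)\le3$. Put $\chi^\circ(\theta)=\chi(\theta)-i\theta\operatorname{Im}\chi(1)$. A variable with exponent $\chi$ equals $-\operatorname{Im}\chi(1)$ plus a variable with exponent $\chi^\circ$.

**Lemma 2:** Assume (6).

(i). The laws with exponents $\chi^\circ$, $\chi\in\mathcal E$, are tight and have uniformly bounded densities. The $\chi^\circ$ are uniformly bounded and equicontinuous on compact sets.

(ii). For each $\varepsilon>0$ there are finitely many rational $\theta_j$, and a tolerance, such that two of these laws have distribution functions within $\varepsilon$ whenever their exponents agree to that tolerance at the $\theta_j$.

(iii). $|\psi(\theta)|=O(|\theta|^a)$ as $\theta\to0$.

*Proof:* The function $\operatorname{Re}\chi$ inherits (6). It is therefore at least $c_0|\theta|^a/10$ for $|\theta|\ge1$, which bounds the densities. It is at most $3|\theta|^a/c_0$ for $|\theta|\le1$, so the symmetrized laws are tight. Hence the laws are tight after suitable shifts.

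Weak convergence of infinitely divisible laws implies locally uniform convergence of their exponents. The shifted exponents are thus relatively compact. So are the $\chi^\circ$, since the map $\chi\mapsto\chi^\circ$ is continuous and ignores shifts. This proves (i).

If (ii) failed, there would be two convergent sequences of laws staying $\varepsilon$ apart whose limiting exponents agree at every rational. They would have the same continuous limiting distribution function, a contradiction.

For (iii), apply (i) to $\psi(v\,\cdot)/\Psi(v)$ with $v\ne0$. This gives

(10)  $\psi(v\theta)=i\theta\operatorname{Im}\psi(v)+\Psi(v)e_v(\theta)$,

where the $e_v$ are uniformly bounded and equicontinuous on compact sets. Taking $\theta=2$ shows that $\operatorname{Im}\psi(v)/v$ changes by $O(|v|^{a-1})$ when a small $v$ is doubled. Sum over successive doublings and use $\Psi(v)=O(|v|^a)$. ∎

Fix the $\theta_j$ of Lemma 2 for accuracy $\varepsilon/2$, then a small rational $\delta$, and then a much smaller $\eta$. Let $\Gamma$ consist of $0$ and the numbers $\pm(1+\eta)^j$ with $|j|\le J$, where $J$ is a sufficiently large polynomial in the input length.

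Introduce variables $\pi_{ic}\ge0$ for $c\in\Gamma$. Think of $\pi_{ic}$ as the fraction of the $i$-th interval that receives the weight $c$. The exponent $\chi_\pi(\theta)=\sum_{i,c}\tau_i\pi_{ic}\psi(c\theta)$ is linear in $\pi$. Consider the linear programs

(11)  Maximize $\mu^tx-r\operatorname{Im}\chi_\pi(1)$ subject to $Ax\le b$,

$$\sum_c\pi_{ic}=1,\qquad \sum_c c\,\pi_{ic}=u_i,\qquad \tfrac18\le\operatorname{Re}\chi_\pi(1)\le2,\qquad |\chi_\pi^\circ(\theta_j)-w_j|\le\delta .$$

The last condition is imposed on real and imaginary parts separately. The $w_j$ range over the points of $\delta(\mathbb Z+i\mathbb Z)$ in a bounded set supplied by Lemma 2(i). The values of $\psi$ are rounded to polynomially many digits, so that the resulting errors in $\chi_\pi$ are negligible beside $\delta$. Again we list one optimal $x$ from each feasible program.

To verify (8), put $\chi^*(\theta)=\sum\tau_i\psi(u_i^*\theta)$ and choose $r$ so that $\frac14\le\operatorname{Re}\chi^*(1)\le1$. This is possible because $\Psi(2\theta)\le4\Psi(\theta)$. By (6), only polynomially many scales need be tried.

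Let $\pi^*$ express each $u_i^*$ as an average of its two neighbours in $\Gamma$. We compare $\chi_{\pi^*}$ with $\chi^*$ at $1$ and at the $\theta_j$.

- If $|u_i^*|\ge(1+\eta)^{-J}$, apply (10) with $v=u_i^*$. The linear terms cancel, and the error is at most $\tau_i\Psi(u_i^*)$ times a quantity tending to zero with $\eta$.
- The other indices contribute a negligible amount, by Lemma 2(iii) and the choice of $J$.

Since $\sum\tau_i\Psi(u_i^*)\le1$, the total error is as small as desired. Hence $(x^*,\pi^*)$ is feasible in the program (11) whose $w_j$ are the rounded values of $(\chi^*)^\circ(\theta_j)$.

Let $(x,\pi)$ be its rational optimum, and put $T=r\sum_{i,c}cL_{ic}(\tau_i\pi_{ic})$. This is a spread of $\tilde p^tx-\mu^tx$. Optimality gives

$$\mu^tx-r\operatorname{Im}\chi_\pi(1)\ \ge\ \mu^tx^*-r\operatorname{Im}\chi^*(1)-r\delta .$$

The laws with exponents $\chi_\pi^\circ$ and $(\chi^*)^\circ$ have bounded densities, and their distribution functions are within $\varepsilon/2$. This proves (8).

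### Solving (4)

**Theorem 1:** In a regular model, (4) is solvable in polynomial time whenever $\beta<G(\alpha-)$.

*Proof:* Choose $\alpha'<\alpha$ and $\varepsilon$ with $\beta+\varepsilon<G(\alpha')$. Given a feasible $x^*$, apply (8) with $\kappa=F_\beta(x^*)$. By (7), the listed point has $R_\kappa(x)<\alpha'$, so $F_{\alpha'}(x)\ge F_\beta(x^*)$.

It therefore suffices to compute, for each listed $x$, a number $f(x)$ between $F_{\alpha'}(x)$ and $F_\alpha(x)$. The point with the largest $f(x)$ solves (4).

Normalize the payoff of $x$ by its own scale and location, as was done for $x^*$ above. By Lemmas 1 and 2, its distribution function is determined to within $(\alpha-\alpha')/8$ by a bounded number of bounded, rounded quantities. In Case I these are the large coordinates and the $W_\pm$ of the rest. In Case II they are the $\chi^\circ(\theta_j)$.

There are finitely many combinations, independent of the input. For each, store a rational point at which a representative distribution function is within $(\alpha-\alpha')/8$ of $(\alpha+\alpha')/2$. Undoing the normalization gives $f(x)$. ∎

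A constraint on $\mu^tx$ may be included in $Ax\le b$. Thus the theorem also applies, point by point, to the tradeoff curves studied in [12].

## 3. THE LIMIT OF POLYNOMIAL METHODS

We use the following consequence of the PCP and parallel repetition theorems [1, 22]. For every $\gamma>0$ there is a finite set of labels for which the next problem is NP-hard. One is given a bipartite graph with $n_E$ edges and a set of permitted label pairs for each edge. One must distinguish *satisfiable* instances, where some labelling of the vertices is permitted on every edge, from instances where no labelling is permitted on more than $\gamma n_E$ edges. By repeating edges we may make $n_E$ as large as we wish.

Give each vertex a variable probability vector $\omega$ on the labels. Give each edge $e$ nonnegative variables $z_{el}$, indexed by the label pairs $l$, with $\sum_l z_{el}\le1$. Require $z_{el}=0$ if $l$ is not permitted. Require also that $z_{el}$ not exceed the $\omega$-probability of either label at its own end of $e$. These conditions define a nonempty polytope. On it put

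$$\rho=\frac1{n_E}\sum_{e,l}z_{el}^2 .$$

Let $c_1,\dots,c_k$ be a rational sequence with mean $\bar c$ and variance $V$. For each edge $e$ and each map $f$ from label pairs to $\{1,\dots,k\}$, define an *output*

$$v_{ef}=\bar c+\sum_l z_{el}\,(c_{f(l)}-\bar c).$$

The number $N$ of outputs is a constant multiple of $n_E$.

**Lemma 3:**

(i). In a satisfiable instance there is a point at which, for every sequence, the outputs consist of $N/k$ copies of $c_1,\dots,c_k$.

(ii). In an instance of the other kind, $\rho\le\gamma$ at every point.

(iii). At any point the outputs lie between $\min c_j$ and $\max c_j$, and have mean $\bar c$ and variance $\rho V$.

*Proof:* For (i), take the indicator vectors of a satisfying labelling.

For (ii), label the vertices independently according to $\omega$. Each $z_{el}^2$ is at most the probability that $e$ receives the pair $l$. Hence $\rho$ is at most the expected fraction of edges that receive permitted pairs.

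For (iii), each output is a convex combination of $\bar c$ and the $c_j$. When $f$ is uniformly random, the terms $c_{f(l)}-\bar c$ are independent with mean zero and variance $V$. ∎

**Theorem 2:**

(i). In Case I with $q\ge1$, and in Case II whether regular or not, (4) is NP-hard whenever $G(\alpha+)<\beta<\alpha$.

(ii). In Case I with $q<1$, (4) is NP-hard for all $\beta<\alpha<\frac12$.

*Proof:* In each case we attach a payoff to the polytope and find a $\kappa$ with two properties:

(a) in a satisfiable instance, the point of Lemma 3(i) has $R_\kappa\le\beta$;

(b) in any instance, every point with $\rho\le\gamma$ has $R_\kappa>\alpha$.

By these and Lemma 3(ii), a solution of (4) has $\rho>\gamma$ exactly when the instance is satisfiable.

For (i), choose $S$, a spread $T$, and $\kappa$ with $\Pr(S<\kappa)>\alpha$ and $\Pr(T<\kappa)<\beta$. Both laws are atomless, so their parameters may be taken rational.

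*Case II.* For each $i$ form the $N$ outputs of the sequence $c_{i1},\dots,c_{ik}$. Multiply each output by its own factor of length $\tau_i/N$, and add all the products. The weights never all vanish, since those of the $i$-th group average $y_i$.

At the point of Lemma 3(i) the payoff has the law of $T$, which gives (a). At any point, the payoff differs from a variable distributed as $S$ by a variable with exponent

$$\sum_i\frac{\tau_i}{N}\sum_{e,f}\psi\big(\theta(v^{(i)}_{ef}-y_i)\big).$$

By Lemma 3(iii) and the continuity of $\psi$, this tends to zero with $\rho$, uniformly in $N$. So (b) holds for small $\gamma$.

*Case I, $q\ge1$.* Here $T=S+sZ-s'Z'$. If $q>1$, use a rational approximation to the sequence

$$(k^{1/q}s,\ -k^{1/q}s',\ 0,\dots,0),$$

whose mean tends to zero as $k\to\infty$. If $q=1$, use $(s+s',-s-s')$.

The payoff is $S+\lambda\sum v_{ef}Y_{ef}$, where $\lambda$ is rational and $N\lambda^q$ is close to one. The weights of $S$ are fixed by equality constraints. For large $n_E$, Lemma 1(i) shows that at the point of Lemma 3(i) the payoff is close in law to $T$. For $q=1$ this uses the symmetry of $Z$. Thus (a) holds.

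If $\rho\le\gamma$, the mean of $|v_{ef}|^q$ is at most $(\bar c^2+\gamma V)^{q/2}$. Choose first the sequence and then $\gamma$ to make this small. By Lemma 1(i) the added term is then small in probability, and (b) holds.

For (ii), take $\kappa=-1$ and the two sequences $\pm(kK,0,\dots,0)$. The payoff is $\lambda\sum v_{ef}Y_{ef}$, summed over both sets of outputs, with $\lambda$ as before. Make the following choices in order.

1. Choose $K$ so that $\Pr(K(Z-Z')<-1)>\alpha$, which is possible since $\alpha<\frac12$.
2. Choose $k$ large. At the point of Lemma 3(i), both $W_\pm$ are close to $K^qk^{q-1}$, which is small.
3. Choose $\gamma$ small. When $\rho\le\gamma$, both $W_\pm$ are close to $K^q$.

For large $n_E$, Lemma 1(i) gives (a) and (b). ∎

## 4. INTERPRETING THE THRESHOLD

We now estimate $G$ in general and determine when nothing is lost.

**Theorem 3:** In Case I with $1<q\le2$, (4) is solvable in polynomial time whenever $\alpha/\beta>q/(q-1)$. For each such rational $q$, and each $\beta<\alpha$ with $\alpha/\beta<q/(q-1)$, there is a law of index $q$ for which (4) is NP-hard.

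*Proof:* A nondegenerate strictly stable variable of index $q\in(1,2]$ is positive with probability between $1-1/q$ and $1/q$. The value is $1-1/q$ if it has no negative jumps [25]. Hence

$$\Pr(T<\kappa)\ge\Pr(S<\kappa)\Pr(sZ-s'Z'\le0)\ge(1-1/q)\Pr(S<\kappa),$$

and Theorem 1 gives the first assertion.

For the second, choose $\alpha'\in(\alpha,1)$ with $(1-1/q)\alpha'<\beta$. Let $Y$, before centering, have mass $\alpha'$ uniformly on $[0,\delta]$. Put the remaining mass on $[1,\infty)$, with a Pareto law of index $q$ if $q<2$ and a uniform law on $[1,2]$ if $q=2$. The limit $Z$ has no negative jumps.

Now $\Pr(Y<\delta)=\alpha'$, whereas $\Pr(Y-\sqrt\delta\,Z<\delta)\to(1-1/q)\alpha'$ as $\delta\to0$. So $G(\alpha')<\beta$ for small $\delta$, and Theorem 2 applies. ∎

In particular, any ratio above two is attainable for every atomless law of finite variance. The ratio can be brought down to one when diversification does no harm below the median, that is, when

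(12)  $\Pr(T<\kappa)\ge\min\{\frac12,\Pr(S<\kappa)\}$ for every $\kappa$ and every spread $T$ of every $S$.

If (12) holds, then $G(\alpha)=\alpha$ for $\alpha\le\frac12$, and a regular model is tractable by Theorem 1. If (12) fails, the model is hard by Theorem 2. It remains to solve (12).

We use two standard facts [10]. Symmetric unimodal laws are closed under convolution, mixture and weak limits. For $U$ with such a law, $\Pr(|U+z|>t)$ is nondecreasing in $|z|$.

**Lemma 4:** Let $Y$ be atomless, with characteristic function $\varphi(\theta)=1+O(|\theta|^a)$ for some $a>0$. Let $U_\tau$ be independent of $Y$ and symmetric, with characteristic function $e^{-\tau H}$, where $H(\theta)/\theta$ is positive and nondecreasing for $\theta>0$. If $\Pr(Y+U_\tau<\kappa)=\frac12$ for all $\tau>0$, then $Y$ is symmetric about $\kappa$.

*Proof:* The inversion formula gives

$$\int_0^\infty \operatorname{Im}\big(e^{-i\kappa\theta}\varphi(\theta)\big)\,e^{-\tau H(\theta)}\,\frac{d\theta}{\theta}=0\qquad(\tau>0),$$

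and the integral converges absolutely. Since $H$ is continuous and strictly increasing, uniqueness of Laplace transforms shows that the imaginary part vanishes identically. ∎

**Theorem 4:** In Case I with $q\ge1$, the model is tractable if $\nu$ is symmetric and unimodal, and hard if $\nu$ is not symmetric. If $\nu$ has finite variance, the model is also hard whenever $\nu$ is not unimodal.

*Proof:* If $\nu$ is symmetric and unimodal, so is $S$, and $T$ is symmetric with $\Pr(|T|>t)\ge\Pr(|S|>t)$. This gives (12) for $\kappa<0$. For $\kappa\ge0$ its left side is at least $\frac12$.

Conversely, assume (12), and let $\kappa$ be a median of $Y$. Apply (12) to $S=Y$ at $\kappa$ and to $S=-Y$ at $-\kappa$, with the noise $U_\tau=\tau^{1/q}(Z-Z')$. Then $Y+U_\tau$ falls on each side of $\kappa$ with probability at least $\frac12$. By Lemma 4, $\nu$ is symmetric, and by our centering it is symmetric about zero.

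Suppose now that $Z$ is normal, and let $D$ be the distribution function of $\nu$. By (12),

(13)  $E\,D(t+sZ)\ge D(t)$ for all $t\le0$ and $s>0$.

If $D$ is not convex on $(-\infty,0]$, it exceeds its chord somewhere on an interval $[t_1,t_2]$ there. For small $\delta>0$, the function $D(t)-\text{chord}(t)+\delta(t-t_1)(t-t_2)$ then has an interior maximum $t_0$. Near $t_0$, for some constant $C$,

$$D(t)\le D(t_0)+C(t-t_0)-\delta(t-t_0)^2 .$$

Since $D$ is bounded, $E\,D(t_0+sZ)\le D(t_0)-\delta s^2EZ^2+o(s^2)$ as $s\to0$. This contradicts (13), so $\nu$ is unimodal. ∎

**Theorem 5:** In Case II, suppose that $\Pi$ has a density $M(|z|)/z^2$ with $M\ge0$ nonincreasing. Then the model is tractable, provided that $\psi$ is computable in polynomial time. If $\Pi$ has no such density, the model is hard.

*Proof:* Define the rate at which a single jump causes a unit loss,

$$\ell(c)=\Pi\{z:cz<-1\}.$$

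This function is monotone on each half-line, and is continuous and zero at $c=0$. The substitution $|z|=1/|c|$ shows that $\ell$ is convex exactly when $\Pi$ has densities $M_\pm(|z|)/z^2$ on the two half-lines, with $M_\pm$ nonincreasing. In that case, if $\sigma^2$ is the Gaussian variance of $L$, then for $\theta>0$

(14)  $\displaystyle\frac{\Psi(\theta)}{\theta}=\frac{\sigma^2\theta}{2}+\int_0^\infty\frac{1-\cos t}{t^2}\,(M_++M_-)(t/\theta)\,dt .$

This is positive and nondecreasing, so (6) holds.

*Necessity.* We show that (12) forces the stated form of $\Pi$. Take

$$S=\tfrac12(c+c')L(\tau),\qquad T=cL(\tau/2)+c'L'(\tau/2),\qquad \kappa=-1 .$$

Suppose that $c$, $c'$ and their average are continuity points of $\ell$. As $\tau\to0$, the two shortfall probabilities divided by $\tau$ tend to $\ell(\frac12(c+c'))$ and $\frac12(\ell(c)+\ell(c'))$ [24, Cor. 8.9]. So (12) makes $\ell$ midpoint convex at such triples; when $c+c'=0$ this is automatic.

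A jump of $\ell$ would violate the inequality at a nearby triple having its midpoint on the high side of the jump and one end on the low side. Hence $\ell$ is continuous, and therefore convex.

Next, $\pm L(1)+L'(\tau)-L''(\tau)$ is a spread of $\pm L(1)+0\cdot L'(2\tau)$. Apply (12) at a median, with both signs, as in Theorem 4. Lemma 4 is applicable by (14) and Lemma 2(iii). It shows that $L(1)$ is symmetric about that median, so $M_+=M_-$.

*Sufficiency.* The model is regular by (14), so we need only prove (12). The drift contributes equally to $S$ and $T$ and may be removed. Both variables are then symmetric and infinitely divisible.

By Jensen's inequality, applied to $c^2$ and to $\ell$, their Gaussian variances and Lévy measures satisfy

(15)  $\sigma_S^2\le\sigma_T^2$, and $\Pi_S\{|z|>t\}\le\Pi_T\{|z|>t\}$ for all $t>0$.

Let $S_\lambda$ and $T_\lambda$ be independent Lévy processes having the laws of $S$ and $T$ at time one. Put $U_\lambda=S_{1-\lambda}+T_\lambda$. Its Lévy density is even and nonincreasing in $|z|$. It is thus a weak limit of sums of a normal variable and a compound Poisson variable with symmetric unimodal jumps. Hence $U_\lambda$ is symmetric and unimodal.

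Let $g$ be smooth, even, nondecreasing in $|z|$, and equal to one outside a compact set. Then

$$h(z)=Eg(U_\lambda+z)-Eg(U_\lambda)$$

is smooth, even, zero at the origin, and nondecreasing in $|z|$. The formula for the generator of a Lévy process, followed by integration by parts, gives

$$\frac{d}{d\lambda}Eg(U_\lambda)=\frac{\sigma_T^2-\sigma_S^2}{2}\,h''(0)+\int_0^\infty\big(\Pi_T\{|z|>t\}-\Pi_S\{|z|>t\}\big)h'(t)\,dt .$$

This is nonnegative by (15), so $Eg(S)\le Eg(T)$. Approximating indicators by such $g$ yields $\Pr(|S|>t)\le\Pr(|T|>t)$, and (12) follows by symmetry. ∎

The monotonicity condition of Theorem 5 is known in probability as selfdecomposability of index one [18]. It is satisfied by Brownian motion, by the symmetric stable processes of index at least one, and by the symmetric normal inverse Gaussian process. A Lévy density $e^{-|z|}|z|^{-1-q}$, $0\le q<2$, satisfies it exactly when $q\ge1$.

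On the other side, a Brownian motion with any nonzero finite rate of jumps is hard, as is the variance gamma process. These last conclusions concern inputs in which the lengths $\tau_i$ may be short.
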